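# Sharp Sample Thresholds for Recursive Grassmann Averages in Online Subspace Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The recursive intrinsic Grassmann average (RIGA) estimates a principal subspace in $\mathbf R^D$ by averaging the spans of $K$-tuples of observations along geodesics, with weights $1/n$. It has no step size to tune, and we determine what this costs. For Gaussian data with $K$ spikes of strength $\beta$, RIGA passes abruptly from no recovery to full recovery at $n=D^{(1+o(1))\sqrt D/(\pi\mu_K\beta)}$, where $\mu_K$ is the mean singular value of a $K\times K$ Gaussian matrix. A lower bound $D^{c\sqrt D}$ holds for every well-conditioned covariance. We also locate the threshold for the robust variant and for every square-summable step sequence with infinite sum. One such sequence, equally free of parameters, needs only $O(D\log^4D)$ observations. In fixed dimension we compute the convergence exponent of RIGA and prove that it is at most $1-\sqrt{\lambda_{K+1}/\lambda_K}$. Hence the root-$n$ rate fails whenever $\lambda_K<4\lambda_{K+1}$, and the constant $4$ is sharp in every dimension.

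# 1 Introduction

Principal component analysis (PCA) can be viewed as an averaging problem. Hauberg et al. [1] observed that the average of the lines through Gaussian observations is the leading principal component. Chakraborty, Hauberg and Vemuri [2] extended this idea to $K$ components. They cut the stream into blocks of $K$ observations and move the current estimate a fraction $1/n$ of the way towards the span of the $n$th block. The resulting algorithm, RIGA, has no learning rate, and neither does its robust counterpart RRIGA.

In this paper we ask how many observations this freedom from tuning costs. Our answers are as follows.

1. With $K$ equal spikes, both algorithms have a sharp threshold at $n=D^{\Theta(\sqrt D)}$. We find the constant in the exponent and bound the transition window (Theorem 1). For one spike of strength one, the threshold is $D^{(1+o(1))\sqrt{D/(2\pi)}}$.
2. Replacing $1/n$ by $1/(\sqrt n\log(n+1))$ lowers the threshold to order $D\log^4D$ (Corollary 1).
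3. The lower bound $D^{c\sqrt D}$ holds for all covariances of bounded condition number (Theorem 2).
4. In fixed dimension, RIGA has an explicit exponent $h\le1-\sqrt{\lambda_{K+1}/\lambda_K}$, where $\lambda_j$ are the covariance eigenvalues. When $h<1/2$, the error is almost surely at least of order $n^{-h}$, and it has exactly this order whenever it tends to zero (Theorems 3 and 4).

## 1.1 Related Work

*Recursive Fréchet means* have a dimension-free $O(1/n)$ mean squared error in nonpositive curvature [3]. On the Grassmannian, [2] states consistency and a linear convergence rate for data supported in a small geodesic ball. Gaussian spans have full support, so they never meet this hypothesis. Theorem 4 shows that the stated rate does not extend to them.

*Batch Fréchet means* on the Grassmannian obey a central limit theorem when the density is continuous, the mean is unique and the Hessian there is positive definite [4]. Theorem 3 computes this Hessian at the principal subspace. Its case $D=2$ also follows from the formula for the circle in [5]. The expected projection used in our computation was studied in [6] for $K=1$ and in [7] for general $K$.

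*Oja's rule* has nearly optimal guarantees with steps tuned to the eigengap [8], and iterate averaging removes this tuning [9, 10]. Ben Arous et al. [11, 12] analyzed the escape of online gradient methods from a random start, and we use their strategy of separating drift from martingale noise. The closest result to Theorem 1 is due to Dey [13], who found the sharp threshold, of order $D\log D$, for Oja's rule with one spike and a constant step. Theorem 1 concerns a nonlinear update, any fixed rank, and steps that do not depend on $D$.

*Stochastic approximation* with step $1/n$ is classically slow when the linearized drift has an eigenvalue below $1/2$ [14, 15]. Theorem 4 uses this mechanism, and its nonvanishing argument follows ideas of [16, 17]. What is new in Section 4 is the eigenvalue and its sharp bound.

*Motivation for this work:* The weight $1/n$ is correct in a flat space, where the expected displacement towards a new sample equals the displacement towards the mean. A random span in high dimension is almost orthogonal to the current estimate. Its displacement has constant length, but the expected displacement is only of order $D^{-1/2}$, and the weights add up to only $\log n$.

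# 2 The Recursive Grassmann Average

## 2.1 The Geometry of Random Spans

Let $1\le K<D$. Script letters denote points of the Grassmannian $\mathsf{Gr}(K,D)$, and the corresponding roman letters denote orthonormal bases. All norms are Euclidean or Frobenius.

Fix $M$ and put $Q=I-MM^T$. Let $\mathcal X$ be the column span of a $D\times K$ matrix $G$ with $M^TG$ invertible. Take a thin singular value decomposition
$$Z=QG(M^TG)^{-1}=U\tan\Theta\,V^T .$$
The diagonal of $\Theta$ holds the principal angles, and $d(\mathcal M,\mathcal X)=\|\Theta\|$. The Riemannian logarithm is
$$\operatorname{Log}_{\mathcal M}\mathcal X=U\Theta V^T=\int_0^1Z(I+t^2Z^TZ)^{-1}\,dt. \tag{1}$$
For a tangent vector $\Delta$, write $|\Delta|=(\Delta^T\Delta)^{1/2}$. With $\operatorname{sinc}x=\sin x/x$, the subspace $\operatorname{Exp}_{\mathcal M}(\gamma\Delta)$ has the orthonormal basis
$$M\cos(\gamma|\Delta|)+\gamma\Delta\operatorname{sinc}(\gamma|\Delta|). \tag{2}$$

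## 2.2 The Algorithms

---
**Algorithm 1:** Recursive averaging with steps $\gamma_n>0$

1. Let $\mathcal X_n$ be the span of the $n$th block of $K$ observations, and set $\mathcal M_1=\mathcal X_1$.
2. For $n\ge1$, compute $L=\operatorname{Log}_{\mathcal M_n}\mathcal X_{n+1}$.
3. Put $\Delta_{n+1}=L$ (*mean type*) or $\Delta_{n+1}=\frac{\pi\sqrt K}{2}L/\|L\|$ (*median type*).
4. Set $\mathcal M_{n+1}=\operatorname{Exp}_{\mathcal M_n}(\gamma_{n+1}\Delta_{n+1})$.
---

RIGA [2, Eq. 8] is the mean type with $\gamma_n=1/n$. RRIGA [2, Eq. 16] is the median type with $\gamma_n=2/(\pi\sqrt K\,n)$. In both types $\|\Delta\|\le\pi\sqrt K/2$.

A first obstruction needs no model for the data.

**Proposition 1.** *For RIGA applied to any sequence of subspaces, and any unit vector $e$,*
$$\|M_n^Te\|\le\frac\pi2\sum_{k\le n}\frac{\|X_k^Te\|}{k}.$$

*Proof.* In bases of principal vectors, the geodesic from $\mathcal M$ to $\mathcal X$ at time $\gamma\in[0,1]$ is
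$$M\frac{\sin((1-\gamma)\Theta)}{\sin\Theta}+X\frac{\sin(\gamma\Theta)}{\sin\Theta}.$$
The diagonal factors have entries in $[0,1]$ and $[0,\pi\gamma/2]$ respectively. Use induction on $n$. ∎

Thus, if $\mathbb E\|X_k^Te\|^2\le p$ for all $k$, an expected overlap of $1/2$ with $e$ requires $1+\log n\ge1/(\pi\sqrt p)$.

From now on the observations are independent $\mathcal N(0,\Sigma)$ vectors, and $G$ denotes one block. We write $\mathcal F_n$ for the $\sigma$-field of the first $n$ blocks and $\mathcal M_*$ for the principal $K$-subspace. Rescaling observations does not change their spans, so all results also hold for centered elliptical data with no atom at zero.

# 3 A Sharp Sample Threshold in High Dimension

In this section $K$ is fixed, $D$ is large, and Algorithm 1 is of either type. The steps do not depend on $D$ and satisfy
$$\sum\gamma_n=\infty,\qquad\sum\gamma_n^2<\infty.$$
We assume $I\preceq\Sigma\preceq\kappa I$. The *spiked model* is $\Sigma=I+\beta M_*M_*^T$ with fixed $\beta>0$ and $\kappa=1+\beta$. Constants $C$ may depend on $K$, $\kappa$ and the steps, but not on $D$ or the current subspace.

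Let $\Gamma$ be a $K\times K$ standard Gaussian matrix, and put
$$\mu_K=\frac1K\,\mathbb E\operatorname{tr}\big[(\Gamma\Gamma^T)^{1/2}\big],\qquad \eta=\frac{\pi\mu_K\beta}{2\sqrt D}.$$
For example, $\mu_1=\sqrt{2/\pi}$.

## 3.1 The Drift of a Single Step

Fix $M$ and put $R=G^TQG$. Write the polar decomposition $M^TG=SO$, with $S$ positive definite and $O$ orthogonal.

**Lemma 1.** *We have $\Delta=D^{-1/2}QGJ$, where $J$ is a function of $M^TG$ and $R$ with $\mathbb E\|J\|^4\le C$. In particular,*
$$\mathbb E\|\Delta^Tu\|^2\le C/D\quad\text{for every unit vector }u. \tag{3}$$
*If $Q\Sigma Q-Q$ has rank at most $K$, then $J-\frac\pi2O^T$ and $|\Delta|-\frac\pi2I$ have $L^4$ norm at most $C/\sqrt D$.*

*Proof.* The matrix $QGR^{-1/2}$ has orthonormal columns. Hence there is a singular value decomposition $M^TGR^{-1/2}=V\cot\Theta\,W^T$ with $U=QGR^{-1/2}W$. By (1), we can take
$$J=(R/D)^{-1/2}\,W(\omega\Theta)V^T,$$
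where $\omega=1$ or $\omega=\pi\sqrt K/(2\|\Theta\|)$ according to the type.

We can write $R=\sum_{i\le D-K}\nu_ig_ig_i^T$, with independent standard Gaussian $g_i\in\mathbf R^K$ and $\nu_i\in[1,\kappa]$. So $R$ dominates a standard Wishart matrix, and each moment of $\|DR^{-1}\|$ is bounded for large $D$. This bounds $J$, and (3) follows from the Cauchy–Schwarz inequality.

Under the rank condition, at most $K$ of the $\nu_i$ differ from $1$. Then $R/D-I$, $(R/D)^{-1/2}-I$ and $\log(R/D)$ are $O(D^{-1/2})$ in every $L^q$. The same holds for $\omega\Theta-\frac\pi2I$, because
$$\tfrac\pi2-\theta_j\le\cot\theta_j\le\|M^TG\|\,\|R^{-1/2}\|,\qquad\|\omega\Theta-\tfrac\pi2I\|\le2\|\Theta-\tfrac\pi2I\|.$$

It remains to compare $VW^T$ with $O$. We use a multiplicative perturbation bound for orthogonal polar factors (cf. [18]). For invertible $B$ and symmetric $E$,
$$\|\operatorname{polar}(Be^E)-\operatorname{polar}(B)\|\le\|E\|. \tag{4}$$
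To see this, write the polar decomposition $Be^{tE}=O_tH_t$ and put $\Omega=O_t^T\dot O_t$. Differentiation gives $\Omega H_t+H_t\Omega=H_tE-EH_t$. In an eigenbasis of $H_t$ this implies $|\Omega_{ij}|\le|E_{ij}|$, which proves (4). Taking $B=M^TG$ gives $\|VW^T-O\|\le\frac12\|\log(R/D)\|$. Hölder's inequality finishes the proof. ∎

The initial overlap with $\mathcal M_*$ is of order $D^{-1/2}$, so the error in Lemma 1 is as large as the drift that we need to compute. A reflection supplies an extra small factor.

**Lemma 2.** *Let $w$ be a unit vector. Put $F=I-2ww^T$, $v=(I-ww^T)\Sigma w$, and*
$$\Sigma_t=\Sigma-(1-t)(vw^T+wv^T),\qquad0\le t\le1.$$
*Then $I\preceq\Sigma_t\preceq\kappa I$. If $f(FG)=-f(G)$, then*
$$\|\mathbb Ef\|\le\sqrt K\,\|v\|\,\sup_t\big(\mathbb E_{\Sigma_t}\|f\|^2\big)^{1/2}.$$

*Proof.* We have $\Sigma_0=(\Sigma+F\Sigma F)/2$. This gives the first claim and $\mathbb E_{\Sigma_0}f=0$. The derivative in $t$ of the log density of $G$ has mean zero and variance $\frac K2\operatorname{tr}[(\Sigma_t^{-1}\dot\Sigma_t)^2]\le K\|v\|^2$. Apply the Cauchy–Schwarz inequality and integrate over $t$. ∎

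Define the overlap matrix $A=M_*^TM$, and put $N=M_*^T\Delta$. These matrices transform in the same way under changes of the two bases.

**Lemma 3.** *In the spiked model, choose bases with $A=\operatorname{diag}(c_j)$, $c_j\in[0,1]$. Then $\mathbb EN=\operatorname{diag}\big(c_j(1-c_j^2)a_j\big)$, where*
$$a_j\ge\eta/C,\qquad|a_j-\eta|\le C\eta\,(\|A\|^2+D^{-1/2}).$$

*Proof.* Let $m_j$ be the columns of $M$, and put $s_j=\sqrt{1-c_j^2}$. The columns of $M_*$ are $c_jm_j+s_jw_j$, with orthonormal $w_j\in\mathcal M^\perp$. Row $j$ of $N$ is $s_jw_j^T\Delta$. Changing signs on the plane $\operatorname{span}(m_j,w_j)$ preserves $\Sigma$ and reverses $N_{jl}$ for $l\ne j$. So $\mathbb EN$ is diagonal.

Apply Lemma 2 with $w=w_j$ and $f=w_j^TG(J-\frac\pi2O^T)$. This function is odd, because $F$ preserves $M^TG$ and $R$. Here $v=\beta c_js_jm_j$, so $Q\Sigma_tQ=Q\Sigma Q$, and the last part of Lemma 1 applies to every $\Sigma_t$. Thus $\|\mathbb Ef\|\le Cc_js_j/\sqrt D$.

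Gaussian regression gives
$$\mathbb E[w_j^TG\mid M^TG]=\frac{\beta c_js_j}{1+\beta c_j^2}\,m_j^TG.$$
Since $M^TGO^T=S$, we obtain the stated form of $\mathbb EN$ with
$$a_j=\frac{\pi\beta}{2\sqrt D}\left(\frac{\mathbb ES_{jj}}{1+\beta c_j^2}+O(D^{-1/2})\right).$$
Finally, write $M^TG=\Lambda^{1/2}\Gamma$ with $\Lambda=\operatorname{diag}(1+\beta c_j^2)$. Then $S_{jj}\ge\sigma_{\min}(\Gamma)$, which gives the lower bound. The transpose of (4) gives $\|S-(\Gamma\Gamma^T)^{1/2}\|\le C\|A\|^2\|\Gamma\|$. Hence $|\mathbb ES_{jj}-\mu_K|\le C\|A\|^2$. ∎

## 3.2 The Threshold

Take $M_1=G(G^TG)^{-1/2}$ for the first block, update the bases by (2), and put $A_n=M_*^TM_n$. The early steps are too large for a Taylor expansion, but they preserve the limiting law of the overlap.

**Lemma 4.** *In the spiked model, for each fixed $n$, the matrix $\sqrt D\,A_n$ converges in law to $\sqrt{1+\beta}\,\Gamma$ as $D\to\infty$.*

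*Proof.* For $n=1$ this follows from $G^TG/D\to I$. Assume it for $n$, and put $\gamma=\gamma_{n+1}$. By (2) and Lemma 1,
$$\sqrt D\,A_{n+1}=\cos(\pi\gamma/2)\sqrt D\,A_n+\sin(\pi\gamma/2)\,M_*^TQGO^T+o_P(1).$$
Given $\mathcal F_n$, the pair $(M_*^TQG,\,M_n^TG)$ is Gaussian. Its covariance is within $C\|A_n\|$ of that of $(\sqrt{1+\beta}\,\Gamma',\Gamma'')$, where $\Gamma',\Gamma''$ are independent copies of $\Gamma$. So $M_*^TQGO^T$ converges to a copy of $\sqrt{1+\beta}\,\Gamma$ that is independent of the limit of $\sqrt DA_n$. Now use $\cos^2+\sin^2=1$. ∎

**Theorem 1.** *(Sharp threshold) In the spiked model, put $t_n=\eta\sum_{k\le n}\gamma_k$. Let $D\to\infty$ and $n=n(D)$.*

*(i) If $t_n-\frac12\log D\to-\infty$, then $\max_{k\le n}\|M_*^TM_k\|\to0$ in probability.*

*(ii) If $t_n-\frac12\log D\to+\infty$, then $\sup_{k\ge n}d(\mathcal M_k,\mathcal M_*)\to0$ in probability.*

*Proof.* Put $\ell=\frac12\log D$. We follow the three functions
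$$f_1=\log\|A\|,\qquad f_2=\|A\|^2,\qquad f_3=-\log\|A^{-1}\|.$$
Let $\mathcal Df$ be the derivative of $f$ in the direction $\mathbb EN$. By Lemma 3,
$$\mathcal Df_1=\frac{\sum c_j^2(1-c_j^2)a_j}{\sum c_j^2},\qquad\mathcal Df_2=2\sum c_j^2(1-c_j^2)a_j,\qquad\mathcal Df_3=\frac{\sum c_j^{-2}(1-c_j^2)a_j}{\sum c_j^{-2}}.$$
All three are nonnegative.

*Step 1: removing the noise.* Fix $\delta\in(0,1)$. By Lemma 4 there is $B\ge1$, independent of $m$, such that for every fixed $m$ and all large $D$,
$$\|A_m\|\le B/\sqrt D,\qquad\|A_m^{-1}\|\le B\sqrt D \tag{5}$$
with probability at least $1-\delta$. Let $\tau$ be the first $k\ge m$ at which $A_k$ is singular or $\|A_k^{-1}\|>3B\sqrt D$. For $m\le k<\tau$, put $Y_k=A_k^{-1}N_{k+1}$. By (3), $\mathbb E[\|Y_k\|^2\mid\mathcal F_k]\le CB^2$.

With $\gamma=\gamma_{k+1}$, formula (2) gives
$$A_{k+1}=A_k(I+E),\qquad E=\gamma Y_k+O\big(\gamma^2(1+\|Y_k\|)\big).$$
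On $\|E\|\le1/2$, each map $E\mapsto f_i(A(I+E))$ has first and second derivatives bounded uniformly over invertible overlap matrices $A$. Put $\zeta_k=\gamma^2(1+\|Y_k\|^2)$. Whenever $\zeta_k$ is small,
$$f_i(A_{k+1})-f_i(A_k)=\gamma\,\mathcal Df_i(A_k)+\gamma\,\xi_{i,k+1}+O(\zeta_k),$$
where the $\xi_{i,k+1}$ are martingale differences with conditional variance at most $CB^2$.

The mean of $\sum_{m\le k<\tau}\zeta_k$ and the variances of the stopped martingales are at most $CB^2\sum_{k>m}\gamma_k^2$. By the Markov and Doob inequalities we can fix $m$, independently of $D$, so that with probability at least $1-\delta$,
$$\Big|f_i(A_{n'})-f_i(A_n)-\sum_{k=n}^{n'-1}\gamma_{k+1}\mathcal Df_i(A_k)\Big|\le\delta \tag{6}$$
for all $i$ and all finite $m\le n\le n'\le\tau$.

We work on the event where (5) and (6) hold. Since $\mathcal Df_3\ge0$, the norm $\|A_n^{-1}\|$ is at most $e^\delta B\sqrt D$ up to and including time $\tau$. Hence $\tau=\infty$. We take $D$ so large that $t_m\le1$ and $\eta\gamma_k\le1$ for all $k$.

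*Step 2: escape.* Let $\nu$ be the first $n\ge m$ with $\|A_n\|>1/2$. Before time $\nu$ we have $\mathcal Df_2\ge\eta\|A\|^2/C$. Lemma 3 then gives
$$|\mathcal Df_i-\eta|\le C\,\mathcal Df_2+C\eta D^{-1/2},\qquad i=1,3.$$
Since $0\le f_2\le K$, (6) gives $\sum_{k\ge m}\gamma_{k+1}\mathcal Df_2(A_k)\le K+1$. Since $f_3\le f_1$, (5) places both $f_1(A_m)$ and $f_3(A_m)$ within $\log B$ of $-\ell$. Therefore
$$|f_i(A_n)-(t_n-\ell)|\le C_B+Ct_nD^{-1/2},\qquad m\le n\le\nu,\quad i=1,3.$$
As $f_1\le\log\sqrt K$, this forces $t_n\le2\ell$ in this range when $D$ is large. So $\nu$ is finite and, after enlarging $C_B$,
$$|t_\nu-\ell|\le C_B,\qquad f_3(A_\nu)\ge-C_B,\qquad\|A_n\|\le e^{t_n-\ell+C_B}\quad(m\le n\le\nu).$$
Lemma 4 covers the first $m$ iterates. Since $\delta$ is arbitrary, (i) follows.

*Step 3: recovery.* Put $q=-f_3-\log\sqrt K\ge0$. Then $q(A_\nu)\le C_B$ and
$$\mathcal Df_3\ge\eta(1-e^{-2q})/C.$$
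By (6), there is $n'\ge\nu$ with $q(A_{n'})\le\delta$ and $t_{n'}\le\ell+C_{B,\delta}$. By (6) again, $q(A_k)\le2\delta$ for all $k\ge n'$. For these $k$, the inequality $\theta\le\tan\theta$ gives
$$d(\mathcal M_k,\mathcal M_*)^2\le\sum_j(c_j^{-2}-1)\le K(e^{4\delta}-1).$$
This proves (ii). ∎

**Corollary 1.** *In the spiked model, the transition from no recovery to full recovery occurs after $n$ blocks, where:*

| Algorithm | Threshold |
|---|---|
| RIGA | $\log n=\dfrac{\sqrt D\,(\log D+O(1))}{\pi\mu_K\beta}$ |
| RRIGA | $\log n=\dfrac{\sqrt{KD}\,(\log D+O(1))}{2\mu_K\beta}$ |
| Either type, $\gamma_n=\dfrac1{\sqrt n\log(n+1)}$ | $n\sim\dfrac{D\log^4D}{(2\pi\mu_K\beta)^2}$ |

*Proof.* Use $\sum_{k\le n}1/k=\log n+O(1)$ and $\sum_{k\le n}1/(\sqrt k\log(k+1))\sim2\sqrt n/\log n$. ∎

The last step sequence does not involve $\beta$, $D$, the length of the stream or the scale of the data.

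## 3.3 General Covariances

**Theorem 2.** *(General lower bound) If $I\preceq\Sigma\preceq\kappa I$ and $e$ is a unit eigenvector of $\Sigma$, then*
$$\mathbb E\|M_n^Te\|^2\le\frac CD\exp\Big(\frac C{\sqrt D}\sum_{k\le n}\gamma_k\Big).$$
*In particular, there is $c=c(K,\kappa)>0$ such that RIGA and RRIGA have vanishing expected overlap with $e$ for all $n\le D^{c\sqrt D}$.*

*Proof.* Fix $M$. Let $\Sigma e=\lambda e$ and $x=M^Te$, and write $e=Mx+sw$ with $s\ge0$ and a unit vector $w\in\mathcal M^\perp$. The vector $v$ of Lemma 2 satisfies
$$sv=(I-ww^T)(\lambda I-\Sigma)Mx,$$
so $s\|v\|\le\kappa\|x\|$. Apply Lemma 2 and (3) to the odd function $\Delta^Tw$. Since $\Delta^Te=s\Delta^Tw$, we get $\|\mathbb E\Delta^Te\|\le C\|x\|/\sqrt D$.

By (2), the updated overlap $x'$ satisfies
$$\|x'\|^2\le\|x\|^2+2\gamma\langle x,\Delta^Te\rangle+C\gamma^2(\|x\|^2+\|\Delta^Te\|^2).$$
Hence
$$\mathbb E\|x'\|^2\le(1+C\gamma/\sqrt D+C\gamma^2)\|x\|^2+C\gamma^2/D.$$
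The Wishart bound in Lemma 1 also gives $\mathbb E\|M_1^Te\|^2\le C/D$. Iterate, using $\sum\gamma_n^2<\infty$. ∎

# 4 An Exact Convergence Rate in Fixed Dimension

We now fix $D$ and consider RIGA. Let $\Sigma=\operatorname{diag}(\lambda_1,\dots,\lambda_D)$ with $\lambda_1\ge\dots\ge\lambda_D>0$ and $\lambda_K>\lambda_{K+1}$. Define the drift
$$b(\mathcal M)=\mathbb E\operatorname{Log}_{\mathcal M}\mathcal X.$$
Rotating $\mathcal M$ is equivalent to rotating $\Sigma$ in the opposite direction, and Gaussian expectations of bounded functions are smooth in the covariance. Hence $b$ is smooth, as are the second moments of $\operatorname{Log}_{\mathcal M}\mathcal X$. Sign symmetry gives $b(\mathcal M_*)=0$.

## 4.1 The Convergence Exponent

For a diagonal covariance, sign symmetry shows that the expected orthogonal projection onto $\mathcal X$ is diagonal. Call its entries $p_j$; they sum to $K$. The main point of the next lemma is the sharp upper bound. The other two inequalities are known for $K=1$ [6].

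**Lemma 5.** *Let the covariance be $\operatorname{diag}(\nu_j)$ with $\nu_j>0$, and let $r=\nu_a/\nu_i<1$. Then*
$$p_a\ge rp_i,\qquad0<p_i-p_a\le\frac{1-\sqrt r}{1+\sqrt r}.$$
*The last inequality is an equality when $D=2$.*

*Proof.* Write $G^TG=\sum_j\nu_jg_jg_j^T$ with standard Gaussian $g_j\in\mathbf R^K$. Then $p_j=\nu_j\,\partial_{\nu_j}\mathbb E\log\det G^TG$. The expected log determinant is symmetric and concave in $(\nu_j)$. Hence $p_i/\nu_i\le p_a/\nu_a$.

Rescale so that $\nu_i=e^s$ and $\nu_a=e^{-s}$, with $s>0$. Put
$$B=\sum_{j\ne i,a}\nu_jg_jg_j^T,\qquad W=[g_i\ g_a]^T\operatorname{adj}(B)\,[g_i\ g_a].$$
Then
$$\det G^TG=q+e^sW_{11}+e^{-s}W_{22},\qquad q\ge2\sqrt{\det W},$$
where $q$ does not depend on $s$ and is invariant under rotations of the pair $(g_i,g_a)$. For invertible $B$ this follows from the matrix determinant lemma, with $q=\det B+\det W/\det B$. It extends to singular $B$ because $q$ and $W$ are polynomials in $B,g_i,g_a$.

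Put $m=\frac12\operatorname{tr}W$ and $w=\sqrt{\det W}$. Almost surely $B$ has rank at least $K-1$, so $m>0$. A uniform rotation of $(g_i,g_a)$ preserves their law and turns the determinant into $x+y\cos\phi$, with $\phi$ uniform and
$$x=q+2m\cosh s,\qquad y=2\sqrt{m^2-w^2}\,\sinh s.$$
The mean of its logarithm over $\phi$ is $\log((x+z)/2)$, where $z=\sqrt{x^2-y^2}$. Thus
$$p_i-p_a=\mathbb E\,\psi,\qquad\psi=\partial_s\log(x+z).$$
Regard $\psi$ as a function of $q\ge2w$. It tends to zero as $q\to\infty$. It is strictly decreasing, because
$$\partial_q\psi=\partial_s(1/z),\qquad\partial_s(z^2)=4\sinh s\,(mq+2w^2\cosh s).$$
At $q=2w$ we have $z=2(m+w\cosh s)$ and $x+z=2(m+w)(1+\cosh s)$. Therefore
$$0<\psi\le\tanh(s/2)=\frac{1-\sqrt r}{1+\sqrt r}.$$
When $D=2$ we have $q=w=0$, which gives equality. ∎

For $0<t\le1$, let $p_j(t)$ be the entries belonging to the covariance
$$\Sigma^{(t)}=\operatorname{diag}(\lambda_1,\dots,\lambda_K,\,t^2\lambda_{K+1},\dots,t^2\lambda_D).$$
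The matrix units $E_{ai}$, $i\le K<a$, form an orthonormal basis of the tangent space at $\mathcal M_*$. Put $r_{ia}=\lambda_a/\lambda_i$ and $r=\lambda_{K+1}/\lambda_K$.

**Theorem 3.** *(Sharp exponent) The linearization of $b$ at $\mathcal M_*$ is $-H$, where $HE_{ai}=h_{ia}E_{ai}$ and*
$$h_{ia}=\int_0^1\frac{1-r_{ia}}{1-t^2r_{ia}}\,\big(p_i(t)-p_a(t)\big)\,dt. \tag{7}$$
*The smallest eigenvalue is $h=h_{K,K+1}$. It satisfies*
$$0<h\le\min\left\{1-\sqrt r,\ \ \frac\pi2(1-r)\sqrt{\frac{K\lambda_K}{\sum_{a>K}\lambda_a}}\right\}.$$
*For every $K$, $D$ and $r$, the supremum of $h$ over the remaining eigenvalues is $1-\sqrt r$.*

*Proof.* Let $Z$ be the coordinate of $\mathcal X$ at $\mathcal M_*$. Let $T_s$ rotate the coordinate vector $e_i$ towards $e_a$ by the angle $s$. The derivative of $T_s^T\Sigma T_s$ at zero is $-(\lambda_i-\lambda_a)(e_ie_a^T+e_ae_i^T)$.

The shear $G\mapsto(I-s(1-r_{ia})e_ae_i^T)G$ changes the covariance in the same way to first order. It acts on $Z$ as translation by $-s(1-r_{ia})E_{ai}$. Hence, for every smooth bounded $f$ with bounded derivative,
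$$\frac d{ds}\Big|_{s=0}\mathbb E_{T_s^T\Sigma T_s}f(Z)=-(1-r_{ia})\,\mathbb E_\Sigma\,\partial_{ai}f(Z). \tag{8}$$

First take $f=g$, where $g(Z)=Z(I+Z^TZ)^{-1}$ is the off-diagonal block of the projection onto $\mathcal X$. The expected projection is equivariant under rotations, so the left side of (8) is $-(p_i-p_a)E_{ai}$. Apply this with $\Sigma^{(t)}$ in place of $\Sigma$, which replaces $Z$ by $tZ$:
$$\mathbb E_\Sigma\,(\partial_{ai}g)(tZ)=\frac{p_i(t)-p_a(t)}{1-t^2r_{ia}}\,E_{ai}.$$
Next take $f=\operatorname{Log}_{\mathcal M_*}$. By (1), $\partial_{ai}f(Z)=\int_0^1(\partial_{ai}g)(tZ)\,dt$, which is bounded. The left side of (8) is now $-HE_{ai}$. This proves (7).

By Lemma 5, both factors in (7) are positive and are smallest at $(i,a)=(K,K+1)$. The same lemma gives
$$h\le(1-r)\int_0^1\frac{dt}{(1+t\sqrt r)^2}=1-\sqrt r.$$
For the second bound, put $\rho=\sum_{a>K}\lambda_a/(K\lambda_K)$. Lemma 5 gives
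$$p_K(t)-p_{K+1}(t)\le(1-t^2r)\,p_K(t),\qquad K=\sum_jp_j(t)\ge K(1+t^2\rho)\,p_K(t).$$
So $h\le(1-r)\int_0^\infty(1+t^2\rho)^{-1}dt=\pi(1-r)/(2\sqrt\rho)$.

Finally, let $\lambda_1,\dots,\lambda_{K-1}\to\infty$ and $\lambda_{K+2},\dots,\lambda_D\to0$. Each $Z_{ai}$ is $\sqrt{r_{ia}}$ times a standard Cauchy variable. All entries except $Z_{K+1,K}$ therefore tend to zero in probability, and that entry has the same law as when $D=2$. The equality case of Lemma 5 and dominated convergence give $h\to1-\sqrt r$. ∎

## 4.2 The Rate of the Recursion

We use the Robbins–Siegmund theorem [19]. It states that if $V_n,\zeta_n\ge0$ are adapted and $\mathbb E[V_{n+1}\mid\mathcal F_n]\le V_n+\zeta_n$, then $V_n$ has a finite limit almost surely on $\{\sum\zeta_n<\infty\}$.

**Theorem 4.** *(Convergence rate) For RIGA, let $d_n=d(\mathcal M_n,\mathcal M_*)$ and $\mathcal E=\{d_n\to0\}$. Then $\mathbb P(\mathcal E)>0$, and:*

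*(i) If $h<1/2$, then almost surely $n^hd_n$ has a limit in $(0,\infty]$, which is finite exactly on $\mathcal E$.*

*(ii) If $h>1/2$, then $\sqrt n\,d_n\mathbf 1_{\mathcal E}$ is bounded in probability.*

*Proof.* For a smooth function $u$ on the Grassmannian, put $u_n=u(\mathcal M_n)$. Taylor's formula gives
$$u_{n+1}=u_n+\frac{du(b)(\mathcal M_n)+\varepsilon_{n+1}}{n+1}+O(n^{-2}), \tag{9}$$
where the $\varepsilon_n$ are uniformly bounded martingale differences. In normal coordinates $z$ at $\mathcal M_*$ we have $b=-Hz+O(\|z\|^2)$. We extend functions of $z$ to the whole manifold by a nonnegative smooth cutoff.

*Step 1: upper bounds.* Fix $0<\alpha<h$ and take $u=\|z\|^2$. Choose a small $\delta>0$ such that $du(b)\le-2\alpha u$ for $\|z\|\le\delta$. For large $m$, let $\tau_m$ be the first $n\ge m$ with $d_n>\delta$. By (9), the variables $Y_n=d_n^2\mathbf 1_{n<\tau_m}$ satisfy
$$\mathbb E[Y_{n+1}\mid\mathcal F_n]\le\Big(1-\frac{2\alpha}{n+1}\Big)Y_n+\frac C{n^2}.$$
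If $\alpha<1/2$, the Robbins–Siegmund theorem shows that $n^{2\alpha}Y_n$ converges. If $\alpha>1/2$, induction gives $\mathbb EY_n=O(1/n)$. On $\mathcal E$, some $\tau_m$ is infinite. This proves (ii), and it shows that almost surely on $\mathcal E$,
$$d_n=O(n^{-\alpha})\quad\text{for every }\alpha<\min(h,1/2). \tag{10}$$

The process $d_{n\wedge\tau_m}^2+C\sum_{k\ge n}k^{-2}$, $n\ge m$, is a nonnegative supermartingale. So for large $m$, on $\{d_m\le\delta/2\}$,
$$\mathbb P(\mathcal E\mid\mathcal F_m)\ge\mathbb P(\tau_m=\infty\mid\mathcal F_m)\ge1/2.$$
The event $\{d_m\le\delta/2\}$ has positive probability, because the first $m$ spans can all be arbitrarily close to $\mathcal M_*$. Hence $\mathbb P(\mathcal E)>0$. By Lévy's zero–one law, almost surely off $\mathcal E$ we have $d_m>\delta/2$ eventually. It remains to prove (i) on $\mathcal E$.

*Step 2: the faster coordinates.* Let $h<1/2$. Suppose $H$ has eigenvalues above $h$, the least being $h'$, and let $z'$ be the corresponding part of $z$. For $u=\|z'\|^2$ we have
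$$du(b)\le-2h'u+C\,d(\cdot,\mathcal M_*)^3.$$
Choose $\alpha'$ with $h<\alpha'<\min(h',1/2,3h/2)$. By (9), the Robbins–Siegmund theorem applies to $V_n=n^{2\alpha'}u_n$ with $\zeta_n=Cn^{2\alpha'-1}(d_n^3+1/n)$. These errors are summable on $\mathcal E$ by (10). Thus $n^hz_n'\to0$ on $\mathcal E$.

*Step 3: the slowest coordinates.* Let $y$ be a coordinate of $z$ with eigenvalue $h$, and fix an integer $N>1/h$. The operator $p\mapsto hp-dp(Hz)$ multiplies each monomial of degree $k\ge2$ by a number at most $(1-k)h<0$. Solving degree by degree, as in Poincaré's normal form, we obtain a polynomial $u=y+O(\|z\|^2)$ with
$$du(b)=-hu+O(\|z\|^N).$$
By (9) and (10), on $\mathcal E$,
$$u_{n+1}=\Big(1-\frac h{n+1}\Big)u_n+\frac{\varepsilon_{n+1}}{n+1}+O(n^{-2}).$$
Put $\Pi_n=\prod_{k\le n}(1-h/k)$, which is asymptotic to a positive multiple of $n^{-h}$. Since $h<1/2$, the series $\sum\varepsilon_k/(k\Pi_k)$ converges almost surely. So $u_n/\Pi_n$ has a finite limit $W$ on $\mathcal E$, and
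$$n^{1/2-h}\Big(W-\frac{u_n}{\Pi_n}\Big)=\xi_n+O(n^{-1/2}),\qquad\xi_n=n^{1/2-h}\sum_{k>n}\frac{\varepsilon_k}{k\Pi_k}. \tag{11}$$
By (10), $n^hy_n$ converges on $\mathcal E$ to a positive multiple of $W$.

*Step 4: the limit is nonzero.* Let $\mathcal B=\mathcal E\cap\{W=0\}$. Choose $\mathcal B_n\in\mathcal F_n$ with $\mathbb P(\mathcal B_n\triangle\mathcal B)\to0$, and let $s_n\in\{\pm1\}$ be the sign of $-u_n$. Then $\mathbb E[s_n\xi_n\mathbf 1_{\mathcal B_n}]=0$. By (11), $|\xi_n|-s_n\xi_n\to0$ on $\mathcal B$.

Burkholder's inequality bounds $\xi_n$ in $L^4$. Uniform integrability therefore gives $\mathbb E[|\xi_n|\mathbf 1_{\mathcal B}]\to0$, and then $\mathbb E[\xi_n^2\mathbf 1_{\mathcal B_n}]\to0$.

On the other hand, let $\sigma^2(\mathcal M_{k-1})$ be the conditional variance of $\varepsilon_k$. The function $\sigma^2$ is continuous, and $\sigma^2(\mathcal M_*)>0$ because $\operatorname{Log}_{\mathcal M_*}\mathcal X$ has a density. We have
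$$\mathbb E[\xi_n^2\mathbf 1_{\mathcal B_n}]=n^{1-2h}\sum_{k>n}\frac{\mathbb E[\sigma^2(\mathcal M_{k-1})\mathbf 1_{\mathcal B_n}]}{(k\Pi_k)^2}.$$
The numerators tend to $\sigma^2(\mathcal M_*)\mathbb P(\mathcal B)$, uniformly in $k>n$. So the right side tends to a positive multiple of $\mathbb P(\mathcal B)$, and $\mathbb P(\mathcal B)=0$. Together with Steps 2 and 3, this proves (i). ∎

Theorems 3 and 4 combine as follows.

**Corollary 2.** *If $\lambda_K<4\lambda_{K+1}$, then $\sqrt n\,d_n\to\infty$ almost surely, whatever the dimension and the other eigenvalues. For every $K<D$ and every ratio $\lambda_K/\lambda_{K+1}>4$, there is a covariance with that ratio for which RIGA has the root-$n$ rate on $\mathcal E$.*

# 5 Conclusions

The weight $1/n$ in recursive Grassmann averaging acts as a learning rate, and for well-conditioned data in high dimension it is far too small. It forces $D^{\Omega(\sqrt D)}$ observations for the mean and the median alike. In the spiked model this cost comes from the weights alone, since another fixed sequence recovers the subspace from $O(D\log^4D)$ observations. These results are compatible with good performance when a few eigenvalues dominate the spectrum.

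The matching upper bound is proved here only for a fixed number of equal spikes, and unequal spikes and growing $K$ are not treated. In Theorem 4 the lower bound is unconditional, while the upper bounds are proved on the event of convergence.
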